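# EXPONENTIALLY MANY SEGMENTS AND PSPACE-COMPLETENESS IN EXACT BUS SIZING WITH CROSSTALK CAPACITANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many segments are needed to minimize the weighted Elmore delay of a straight bus of $k$ coupled wires with discrete widths. With $m$ widths per wire, $m^k$ segments always suffice. With only three widths per wire, there are buses on which every exact solution needs $2^{k/20}$ segments. With six widths per wire, sizing a bus of $N$ equal segments, with $N$ given in binary, is PSPACE-complete under Turing reductions. Both lower bounds hold for symmetric sizing under a minimum-spacing rule, with a fixed width library, crosstalk capacitance inversely proportional to spacing, and small area capacitance. They use weights and loads of exponential range. In contrast, when each wire's resistance and capacitance per unit length vary by bounded factors, $N$ equal segments come within a factor $1+O(1/N)$ of the optimum, regardless of $k$.

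## 1. INTRODUCTION

A wire sizing algorithm usually begins by cutting each wire into segments of uniform width. For a single wire, the effect of this step is well understood. Optimal widths decrease from the driver to the sink [3], so a library of $m$ widths calls for at most $m$ segments. This monotone property underlies bundled refinement [4], and it reduces the choice of segment lengths to a convex quadratic program [5].

The global interconnect sizing and spacing (GISS) problem [1, 2] sizes many wires together and includes the crosstalk capacitance between them. Cong and He [1] rely on monotonicity when the capacitance coefficients are constant. For GISS, they test their algorithm on a 16-bit bus whose wires are cut in advance into twenty equal segments. This suggests a question that does not seem to have been studied: *how many segments does an optimally sized bus actually need?* A straight bus has the same surroundings at every point, so one might expect a few segments per wire.

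The closest complexity results concern parallel wires that each keep one width over their whole length. Moiseev, Kolodny and Wimer gave a dynamic program for discrete widths and spaces [6], and proved that the power-delay tradeoff is NP-complete [7]. We know of no earlier superpolynomial bound on the number of segments, and of no hardness result beyond NP for wire sizing.

In this paper, we show that for a fixed library the worst-case number of segments is $2^{\Theta(k)}$. The reason is that coupled wires can compute. The capacitance downstream of a point is an integral of the widths of neighboring wires, and an exact solution compares such integrals with thresholds. We build a block of five wires that performs one prescribed comparison. Four blocks double the frequency of a square wave, and polynomially many blocks evaluate a quantified Boolean formula. We also show that this fine structure is worth little delay, which gives a linear-time approximation scheme.

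Two ideas are borrowed. The exchange argument for Theorem 2 is that of Haim-Kislev [8, Lemma 3.5] for closed characteristics on polytopes. It applies because the order-dependent part of the Elmore delay is a symplectic area. The evaluation of quantifiers by prefix sums that cancel on repetition comes from Kawamura's work on differential equations [9, Lemma 4.7], as does the use of widely separated scales to weaken feedback. There the rule is a position-dependent function chosen by the reduction. Here all position dependence must be generated by the optimum of a uniform bus.

Section 2 formulates the problem and proves the upper bounds. Section 3 constructs the block, and Section 4 uses it to prove the lower bounds. Section 5 concludes the paper.

## 2. THEORY OF BUS SIZING

### 2.1. Problem formulation

A *bus* consists of $k$ parallel wires of length 1, with all drivers at one end. The coordinate $t\in[0,1]$ is the distance **from the sink end**. Wire $i$ has a weight $\lambda_i>0$, a driver resistance $R_i>0$, a load $C_i>0$, and a set $W_i$ of at most $m$ allowable widths. Wires are symmetric about fixed central lines, and $P_i$ is the pitch between wires $i$ and $i+1$.

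A *cross-section* is a vector $w\in\prod_i W_i$, with spacings $s_i=P_i-(w_i+w_{i+1})/2$. We take the minimum spacing as the unit of width, so $w$ is *legal* if every $s_i\ge1$. We assume that a legal cross-section exists.

Let $\rho_i(w)$ and $\gamma_i(w)$ be the resistance and capacitance of wire $i$ per unit length. In a *table-based model*, $\rho_i$ is any positive function of $w_i$, and $\gamma_i$ is any positive function of $(w_{i-1},w_i,w_{i+1})$. The *analytical model* is the special case

$$\rho_i=\frac1{w_i},\qquad \gamma_i=c_aw_i+c_f+\frac1{s_{i-1}}+\frac1{s_i}, \tag{1}$$

where $c_a\ge0$ and $c_f>0$ are rational constants, and the term for a missing neighbor is dropped.

A *sizing* $X$ is a measurable map from $[0,1]$ to legal cross-sections. Sizings that agree almost everywhere are identified. Put

$$\ell(w)=\sum_i\lambda_i\big(C_i\rho_i(w)+R_i\gamma_i(w)\big),\qquad \langle w,w'\rangle=\sum_i\lambda_i\rho_i(w)\gamma_i(w').$$

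The weighted Elmore delay is

$$D(X)=\sum_i\lambda_iR_iC_i+\int_0^1\ell(X(t))\,dt+\iint_{\tau<t}\langle X(t),X(\tau)\rangle\,d\tau\,dt. \tag{2}$$

**Formulation 1** *Let $D^*$ be the infimum of $D$ over all sizings. A sizing that attains it is an exact solution. Let $D_N$ be the minimum of $D$ over sizings that are constant on each of $N$ equal segments.*

Computing $D_N$ is the symmetric GISS problem of [1] on a bus.

### 2.2. Properties and algorithm

Take extreme values over legal cross-sections, and let

$$K=\max_i\frac{\rho_i^{\max}\gamma_i^{\max}}{\rho_i^{\min}\gamma_i^{\min}}.$$

**Theorem 1 (Equal Segments)** *Under any table-based model, $D_N\le\big(1+(K-1)/N\big)D^*$. An optimal sizing with $N$ equal segments can be found in $O(kNm^{3N})$ arithmetic operations.*

*Proof.* Let $X$ be any sizing. In each segment, independently, pick a uniform random point and use its cross-section on the whole segment. The single integral in (2) keeps its value in expectation. So does the double integral over pairs in different segments.

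The remaining pairs form $N$ triangles of total area $1/(2N)$. On them the integrand increases by at most $(K-1)\sum_i\lambda_i\rho_i^{\min}\gamma_i^{\min}$. By (2), this is at most $2(K-1)D^*$, which proves the bound.

Each wire has at most $m^N$ width profiles. Its delay depends only on its own profile and those of its two neighbors, and takes $O(N)$ operations to evaluate. Dynamic programming across the bus, with a pair of adjacent profiles as the state, finds the optimum. ∎

For fixed $m$, $K$ and $\eta>0$, taking $N=\lceil K/\eta\rceil$ thus gives a $(1+\eta)$-approximation in $O(k)$ operations.

**Theorem 2 (No Repetition)** *Under any table-based model, there is an exact solution in which each cross-section occupies at most one interval. It has at most $m^k$ segments.*

*Proof.* Suppose that a sizing with finitely many segments uses $w$ on two segments of lengths $a$ and $b$, separated by a stretch $Y$. Change these lengths to $a+\xi$ and $b-\xi$, where $-a\le\xi\le b$, and slide $Y$ accordingly.

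In (2), pairs with both points in the two segments contribute $\langle w,w\rangle(a+b)^2/2$. Pairs with one point in those segments and one in $Y$ contribute an affine function of $\xi$. All other contributions are unchanged. Hence one of the two extreme values of $\xi$ removes a segment without increasing $D$.

Repeating this step yields a sizing without repetition. Such sizings are parametrized by finitely many compact simplices, so $D$ has a minimum over them. By Theorem 1, that minimum is $D^*$. ∎

For a sizing $X$, define

$$C_i(t)=C_i+\int_0^t\gamma_i(X),\qquad R_i(t)=R_i+\int_t^1\rho_i(X),$$

$$H_t(w)=\sum_i\lambda_i\big(C_i(t)\rho_i(w)+R_i(t)\gamma_i(w)\big). \tag{3}$$

The next lemma is Pontryagin's minimum principle for this problem. It can be viewed as local refinement applied to a whole cross-section.

**Lemma 1** *If $X$ is an exact solution, then for almost every $t$, $X(t)$ minimizes $H_t$ over legal cross-sections.*

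*Proof.* Replacing $X$ by $w$ on a set $E$ changes (2) by

$$\int_E\big(H_t(w)-H_t(X(t))\big)\,dt+O(|E|^2).$$

If the lemma fails, then for some legal $w$ the integrand is below a negative constant on a set of positive measure. A small subset $E$ of that set decreases $D$. ∎

A weak form of the monotone property survives coupling.

**Theorem 3 (Local Tapering)** *Under the analytical model, consider an exact solution with finitely many segments. Going toward the sinks, a wire widens only at a point where one of its neighbors narrows.*

*Proof.* Let $w$ and $w'$ be the cross-sections just upstream and just downstream of $t_0$. Suppose that $w_i'>w_i$ and $w'_{i\pm1}\ge w_{i\pm1}$. Exchange the $i$th entries of $w$ and $w'$ to obtain $v$ and $v'$, respectively. Both are legal.

Let $F(t)=H_t(v)-H_t(w)$. The convexity of $1/s$, Lemma 1 and continuity give

$$F(t_0)\le H_{t_0}(w')-H_{t_0}(v')\le0.$$

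The function $F$ is a negative multiple of $C_i(t)$ plus a nonnegative combination of the $R_j(t)$, so it is strictly decreasing. Thus $F<0$ just upstream of $t_0$, contradicting Lemma 1. ∎

## 3. SIMULATION OF CASCADES BY BUSES

### 3.1. Cascade formulation

Fix $m\ge3$. A *signal* is a measurable map from $[0,1]$ to the *levels* $\{1,\dots,m\}$, considered up to null sets.

**Definition 1 (Move)** *A move $j\to j'$ consists of levels with $|j-j'|=1$, a function $g$ from levels to $\{-3,\dots,3\}$ with $g(j)=g(j')$, and a threshold $\theta\in[-1,1]$. Given a signal $u$, put*

$$G(t)=\int_0^tg(u(\tau))\,d\tau-\theta.$$

*The move changes $u(t)$ to $j'$ wherever $u(t)=j$ and $G(t)>0$, and leaves $u$ unchanged elsewhere.*

When $g=0$, the move is *unconditional* if $\theta=-1$ and *idle* if $\theta=1$.

**Definition 2 (Cascade)** *Divide $[0,1]$ into $Q$ equal cells. A cascade of resolution $Q$ is a sequence of $T$ moves, producing signals $u_1,\dots,u_T$ from $u_0\equiv1$, such that:*

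*(i) every $u_r$ is constant on each cell, and every threshold is a multiple of $1/(2Q)$;*

*(ii) for each move $j\to j'$, the function $G$ is not identically zero on any cell where the input has level $j$;*

*(iii) odd-numbered moves have $j'=j+1$, and even-numbered moves have $j'=j-1$.*

Condition (iii) can always be met by inserting idle moves, which at most doubles $T$.

### 3.2. The five-wire block

For the rest of this section we use the analytical model with $c_a<1/(4m)$, and we put $\alpha=1+2c_a$.

The *type* of a move is $(j,j',g)$, and there are finitely many types. For each type we define a block of wires $q=1,\dots,5$. Let $\sigma=j-j'$, and give level $l$ the *label* $z=\sigma l$. The move then lowers the label $z^*=\sigma j$ to $z^*-1$.

Wire $q$ has one allowable width for each label, namely $\omega_q+2\delta x_q(z)$. Here $\delta>0$ is small, and the *base widths* $\omega_q\ge2$ are fixed integers, distinct for distinct pairs of type and $q$.

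Adjacent wires with base widths $\omega$ and $\omega'$ are placed at pitch $(\omega+\omega')/2+s_0$, where $s_0=1+\delta/2$. This applies both within a block and between blocks. If their offsets are $x$ and $x'$, their spacing is $s_0-\delta(x+x')$. It is legal exactly when $x+x'\le1/2$.

Set $x_2(z)=-z$ and $x_3(z)=z$. Define $x_1$ and $x_4$ by

$$\frac1{s_0-\delta(x_1(z)-z)}=\frac1{s_0}+2c_a\delta z,\qquad \frac1{s_0-\delta(x_4(z)+z)}=\frac1{s_0}-2c_a\delta z-\delta^2g(|z|). \tag{4}$$

Put $y_q=x_q/(1+2\delta x_q/\omega_q)$ and $\kappa_q=\omega_q^2/(2\delta)$, so that

$$\kappa_q\rho_q=\kappa_q/\omega_q-y_q. \tag{5}$$

A *state* of the block assigns a label $z_q$ to each wire. It is *aligned at level $l$* if every $z_q$ equals $\sigma l$. With $(\mu_1,\dots,\mu_5)=(1,2,2,2,1)$, its *gain* is

$$\Gamma=\sum_q\mu_qy_q(z_q).$$

Finally, define $y_5$, and hence $x_5=y_5/(1-2\delta y_5/\omega_5)$, by requiring

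$$\Gamma(z,z,z,z,z)=\delta h(z),\qquad h(z)=\begin{cases}z,&z<z^*,\\ z-1,&z\ge z^*.\end{cases} \tag{6}$$

**Lemma 2** *For all sufficiently small rational $\delta$, the following hold for every type.*

*(a) Aligned states are legal. In the state aligned at level $l$,*

$$\gamma_2=\bar\gamma_2,\qquad \gamma_3=\bar\gamma_3-\delta^2g(l),\qquad\text{where }\ \bar\gamma_q=c_a\omega_q+c_f+2/s_0 .$$

*(b) Suppose the preceding block has the opposite sign $\sigma$ and is aligned at level $l$. Then the spacing between the two blocks is legal exactly when $z_1\le\sigma l$.*

*(c) Among legal states with $z_1\le\sigma l$, the maximizers of $\Gamma$ are the state aligned at $l$ if $l\ne j$, and the two states aligned at $j$ and $j'$ if $l=j$. Every other such state has gain smaller by at least $\delta$.*

*Proof.* As $\delta\to0$, equations (4) and (6) show that both $(x_1,\dots,x_5)$ and $(y_1,\dots,y_5)$ tend to

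$$(\alpha z,\,-z,\,z,\,-\alpha z,\,\alpha z).$$

We have $|(\alpha-1)z|\le2c_am<1/2$. Hence no limiting sum of adjacent offsets equals $1/2$. For small $\delta$, a state is therefore legal exactly when

$$z_1\le z_2,\qquad z_3\le z_2,\qquad z_3\le z_4,\qquad z_5\le z_4 .$$

Substituting (4) into (1) completes (a). In (b), the sum of the two offsets tends to $\alpha(z_1-\sigma l)$, which proves the claim.

For (c), the gain tends to

$$-\alpha(z_2-z_1)-(2-\alpha)(z_2-z_3)-\alpha(z_4-z_3)-\alpha(z_4-z_5).$$

All four coefficients $\alpha$ and $2-\alpha$ exceed $1/2$. Thus, for small $\delta$, a legal state that is not aligned has $\Gamma\le-1/4$. An aligned state has $\Gamma=\delta h(z)\ge-1/8$. The integer function $h$ is strictly increasing except for the tie $h(z^*-1)=h(z^*)$. Since we may take $\delta\le1/8$, (c) follows. ∎

We fix such a $\delta$, small enough that each wire's widths are distinct and lie within $1/3$ of its base width. All blocks now draw on one finite library. Each $W_i$ consists of the library widths between a lower and an upper bound, as in [1].

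### 3.3. Simulation property

**Theorem 4 (Simulation)** *Fix $m\ge3$ and the analytical model with $c_a<1/(4m)$. Given a cascade with $T$ moves and resolution $Q$, and a rational $\eta\in(0,1)$, one can construct in polynomial time (with $Q$ and $\eta$ in binary) a bus of $5T$ wires with the following property. In every exact solution, the last wire has the width of level $u_T(t)$ for all $t$ outside a set of measure at most $\eta$.*

*The bus has $m$ widths per wire from a fixed library, and every $R_i$ equals 1. The property still holds if the load of the last wire is increased by 1.*

*Proof.* Place the blocks of the $T$ moves side by side, in order. Let $M$ be a large constant and let $\varepsilon\in(0,1/2)$. For block $r$ and $q=2,3$, let $d_q>0$ be the absolute difference between the values of $\rho_q$ at labels $z^*$ and $z^*-1$. Set

$$\lambda_q=\frac{\varepsilon^r}{d_q\bar\gamma_q}\quad(q=2,3),\qquad \lambda_q=\varepsilon^{T+1}\quad(q=1,4,5).$$

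Define the loads by

$$\lambda_qC_q=\varepsilon^rM\mu_q\kappa_q\quad(q\ne3),\qquad \lambda_3C_3=\varepsilon^rM\mu_3\kappa_3+\lambda_3\delta^2\theta .$$

They are positive when $M$ is large. All constants below depend only on $m$, $c_a$, $c_f$ and the fixed library.

Let $X$ be an exact solution. By (5), the five terms of block $r$ in (3) sum to

$$\text{const}-\varepsilon^rM\,\Gamma_r(w)+A_r(t,w)+O(\varepsilon^{T+1}). \tag{7}$$

Here the first term does not depend on $w$, $\Gamma_r$ is the gain of block $r$, and

$$A_r(t,w)=\lambda_3\delta^2\theta\rho_3(w)+\sum_{q=2,3}\lambda_q\Big(\rho_q(w)\int_0^t\gamma_q(X)+R_q(t)\gamma_q(w)\Big).$$

The last term of (7) collects the remaining contributions of wires 1, 4 and 5, including the optional extra load.

The function $A_r$ depends on $w$ only through the state of block $r$. It satisfies $|A_r|\le c_1\varepsilon^r$, with $c_1$ independent of $M$. We fix $M\ge4c_1/\delta$.

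*Step 1: the blocks are aligned.* Put $v_0\equiv1$. We show by induction that, for almost every $t$, block $r$ is aligned at a level $v_r(t)$, and that its state is a maximizer in Lemma 2(c) for $l=v_{r-1}(t)$.

The constraint $z_1\le\sigma v_{r-1}(t)$ holds by Lemma 2(b). For $r=1$ it holds automatically, because $\sigma=-1$.

For a level $l$ with $\sigma l\le\sigma v_{r-1}(t)$, let $w^l$ agree with $X(t)$ on the blocks before $r$, and be aligned at $l$ on all other blocks. It is legal by Lemma 2(a) and (b).

Compare $H_t(w^l)$ with $H_t(X(t))$. Among the earlier blocks, only the capacitance of the last wire of block $r-1$ changes, which contributes $O(\varepsilon^{T+1})$. By (7), the later blocks contribute a geometric sum of size $O(\varepsilon^{r+1})$. Lemma 1 therefore gives

$$0\le\varepsilon^rM\big(\Gamma_r(X(t))-\Gamma_r(w^l)\big)+A_r(t,w^l)-A_r(t,X(t))+O(\varepsilon^{r+1}). \tag{8}$$

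Suppose the state of block $r$ is not a maximizer, and take $l=v_{r-1}(t)$. The right side of (8) is then at most $\varepsilon^r(-M\delta+2c_1+O(\varepsilon))$. This is negative once $\varepsilon$ is below a constant, a contradiction.

*Step 2: ties are broken by the integral.* By Step 1, $v_r(t)=v_{r-1}(t)$ unless $v_{r-1}(t)=j$, in which case $v_r(t)\in\{j,j'\}$. Hence $g(v_r)=g(v_{r-1})$ almost everywhere, and Lemma 2(a) gives

$$\int_0^t\gamma_2(X)=\bar\gamma_2t,\qquad \int_0^t\gamma_3(X)=\bar\gamma_3t-\delta^2\int_0^tg(v_{r-1}).$$

Passing from level $j'$ to level $j$ raises $\rho_2$ by $d_2$ and lowers $\rho_3$ by $d_3$. It leaves $\gamma_2$, $\gamma_3$ and $\Gamma_r$ unchanged. Write $\widetilde G(t)=\int_0^tg(v_{r-1})-\theta$. Wherever $v_{r-1}(t)=j$,

$$A_r(t,w^j)-A_r(t,w^{j'})=\lambda_2d_2\bar\gamma_2t-\lambda_3d_3\big(\bar\gamma_3t-\delta^2\widetilde G(t)\big)=\varepsilon^r\frac{\delta^2}{\bar\gamma_3}\widetilde G(t).$$

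By (8), there is a constant $c_2$ such that, at almost all of these points, $v_r(t)=j'$ if $\widetilde G(t)>c_2\varepsilon$, and $v_r(t)=j$ if $\widetilde G(t)<-c_2\varepsilon$.

*Step 3: the error stays small.* Let $e_r$ be the measure of $\{v_r\ne u_r\}$, so $e_0=0$. Let $G$ be the function of Definition 1 for move $r$ with input $u_{r-1}$. Then $|\widetilde G-G|\le6e_{r-1}$.

By Step 2, a new disagreement can arise only where

$$u_{r-1}(t)=j\qquad\text{and}\qquad|G(t)|\le y:=c_2\varepsilon+6e_{r-1}.$$

This set has measure at most $2Qy$. That is trivial if $y\ge1/(2Q)$. Otherwise, consider a cell of level $j$, on which $G$ is affine with integer slope. If the slope is nonzero, the cell contributes at most $2y$. If the slope is zero, then $G$ is a nonzero multiple of $1/(2Q)$ by Definition 2, and the cell contributes nothing.

Thus $e_r\le13Qe_{r-1}+2Qc_2\varepsilon$, and by induction $e_T\le(15Q)^Tc_2\varepsilon$. It suffices to take $\varepsilon$ to be a power of $1/2$ with $\log(1/\varepsilon)=O(T\log(15Q)+\log(1/\eta))$. All weights and loads then have polynomial length. ∎

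The proof does not need the base widths to be distinct. If they are all equal to 2, every pitch of the bus is the same, and the $W_i$ are subsets of a fixed library rather than intervals of it.

## 4. LOWER BOUNDS FOR THE GISS PROBLEM

### 4.1. Number of segments

A *square wave of period $p$* has level 1 on the first half of each period and level 3 on the second half. Table 1 turns it into a square wave of period $p/2$.

| move | $g(1),g(2),g(3)$ | $\theta$ | levels on the four quarters |
|---|---|---|---|
| input | | | 1, 1, 3, 3 |
| $1\to2$ | $1,\ 1,\ -1$ | $p/4$ | 1, 2, 3, 3 |
| $3\to2$ | $3,\ -1,\ -1$ | $p/4$ | 1, 2, 2, 3 |
| $2\to3$ | $3,\ -1,\ -1$ | $p/2$ | 1, 3, 2, 3 |
| $2\to1$ | $0,\ 0,\ 0$ | $-1$ | 1, 3, 1, 3 |

Table 1. Four moves that double the frequency. Any further levels have $g=0$.

To check the table, note that $g(u)$ has integral zero over a period in each move. Let $\tau$ be the offset within a period. In the first move, the integral equals $\tau$ on the first half. In the second and third moves, it equals $p-\tau$ for $\tau\ge p/4$.

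**Theorem 5 (Exponentially Many Segments)** *Fix the analytical model with $c_a<1/12$. For every $n\ge1$, there is a bus of $k=20n$ wires, with three widths per wire from a fixed library, such that in every exact solution the last wire changes width at least $2^n-1$ times.*

*Proof.* Start with the move $1\to2$ with $g\equiv1$ and $\theta=1/2$. Follow it by an idle move, the unconditional move $2\to3$, and another idle move. This produces the square wave of period 1.

Now apply Table 1 a total of $n-1$ times. The result is a cascade with $T=4n$ and $Q=2^n$, whose output alternates between levels 1 and 3 on successive cells.

Apply Theorem 4 with $\eta=2^{-n-1}$. In each cell, the last wire has the prescribed width on at least half of the cell. ∎

Theorems 2 and 5 place the worst-case number of segments for three widths between $2^{k/20}$ and $3^k$, when $k$ is a multiple of 20.

### 4.2. Computational complexity

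**Theorem 6 (PSPACE-Completeness)** *Fix the analytical model with $c_a<1/24$. The following problems are solvable in polynomial space and are PSPACE-hard under polynomial-time Turing reductions:*

*(a) given a bus, a rational $D_0$, and $N$ in binary, decide whether $D_N\le D_0$;*

*(b) given a bus, and $b$ in unary, compute $D^*$ to within $2^{-b}$.*

*Hardness holds with six widths per wire from a fixed library and identical drivers.*

*Proof.* For (a), guess the cross-sections one segment at a time, starting at the sinks. Store only a counter, the $k$ downstream capacitances, and the delay accumulated so far. There are polynomially many values of $\rho_i$ and $\gamma_i$, so the stored numbers have a common denominator of polynomial length. Savitch's theorem [10] puts (a) in PSPACE.

By Theorem 1, problem (b) reduces to (a) by binary search, with an $N$ of polynomial length. It remains to prove that (b) is hard.

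We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula [11]. Let the variables be $\xi_1,\dots,\xi_n$, quantified in this order, and let $\varphi$ be the quantifier-free part. We build a cascade on six levels, inserting idle moves as needed.

*Step 1: a clock and memory.* Generate a square wave of period $p=4^{-n}$ as in Theorem 5, and apply the unconditional move $3\to2$. Call the periods *slots*, and index them by $\nu=0,\dots,4^n-1$.

The first half of each slot stays at level 1 until Step 5. The second half is divided into $8B$ cells, numbered from the sink end, where $B$ is the number of registers used below. Thus $Q=16B\cdot4^n$. A cell holds the bit 0 at level 2 and the bit 1 at level 4.

Take $g(1)=-1$, and $g=1$ on all other levels. At offset $\tau\ge p/2$ in any slot, the integral of $g$ equals $\tau-p$.

Let $j,j'\ge2$ be adjacent levels, with $j'$ unused. Move $j\to j'$ beyond the start of cell $c$, and then move $j'\to j$ beyond its end. In every slot, these two moves take cell $c$ to level $j'$ if it had level $j$, and change nothing else. We call this *isolating* $c$.

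*Step 2: a write operation.* Let $a,a',c$ be distinct cell numbers, and let $\vartheta$ be an integer with $|\vartheta|\le4^n$. The operation $\mathrm{Write}(c;a,a',\vartheta)$ acts on cell $c$ of every slot. It counts the ones in all preceding cells numbered $a$, in this and earlier slots, and subtracts the corresponding count for $a'$. If the difference exceeds $\vartheta$, it sets the cell to 1. It is implemented as follows.

1. Isolate $a$ from level 4 to level 5, and move $5\to6$ unconditionally.
2. Isolate $a'$ from level 4 to level 5.
3. Isolate $c$ from level 2 to level 3.
4. Move $3\to4$ with $g(6)=1$, $g(5)=-1$, $g=0$ elsewhere, and $\theta=(\vartheta+\frac12)/Q$.
5. Move $3\to2$, $6\to5$ and $5\to4$ unconditionally.

In line 4, on each cell of level 3, the integral is constant and equals the difference of the counts divided by $Q$. Hence these moves satisfy conditions (i) and (ii) of Definition 2.

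*Step 3: registers.* Register $a\in\{1,\dots,B\}$ stores a bit $f_a(\nu)$ in both of the cells $a$ and $\bar a=2B+1-a$ of slot $\nu$. Register 1 stays zero. The others are written in increasing order, with the same operations applied to both of their cells.

A cell $c$ of the register being written lies between $a$ and $\bar a$ for every earlier register $a$. Consequently, for distinct earlier registers $a$ and $a'$:

- $\mathrm{Write}(c;a,\bar a,0)$ writes 1 where $f_a(\nu)=1$;
- $\mathrm{Write}(c;\bar a,a,-1)$ writes 1 where $f_a(\nu)=0$;
- $\mathrm{Write}(c;a,a',\vartheta)$ writes 1 where $\sum_{\nu'\le\nu}\big(f_a(\nu')-f_{a'}(\nu')\big)>\vartheta$.

Successive writes combine by OR. We can therefore evaluate any Boolean circuit in all slots at once, and compare prefix sums with thresholds.

The binary digits of $\nu$ can be computed in this way. The leading digit is 1 exactly when $\sum_{\nu'\le\nu}1>4^n/2$. Suppose the digit $\beta$ of place value $2J$ is known. Put

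$$S(\nu)=\sum_{\nu'\le\nu}\big(\neg\beta(\nu')-\beta(\nu')\big),\qquad \nu_0=\nu\bmod2J.$$

Then $S=\nu_0+1$ where $\beta=0$, and $S=2J-\nu_0-1$ where $\beta=1$. So the digit of place value $J$ is 1 exactly when either $\beta=0$ and $S>J$, or $\beta=1$ and $S\le J-1$.

*Step 4: quantifiers.* Read the $2n$ digits of $\nu$, most significant first, as $\beta_1\xi_1\cdots\beta_n\xi_n$. An *$i$-group* is a maximal set of slots that share their first $2i$ digits. Let $\Phi_i(\xi_1,\dots,\xi_i)\in\{0,1\}$ be the truth value of the formula with its first $i$ variables fixed.

We compute registers $F_n,\dots,F_0$ such that $F_i$ has exactly $\Phi_i(\xi_1,\dots,\xi_i)$ ones in each $i$-group. Start with $F_n=\varphi(\xi_1,\dots,\xi_n)$. Given $F_i$, consider

$$S(\nu)=\sum_{\nu'\le\nu}\big((F_i\wedge\neg\beta_i)(\nu')-(F_i\wedge\beta_i)(\nu')\big).$$

Each complete $(i-1)$-group contributes zero. Each such group has one slot in which $\beta_i=0$ and all later digits are 1. In that slot,

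$$S=\Phi_i(\xi_1,\dots,\xi_{i-1},0)+\Phi_i(\xi_1,\dots,\xi_{i-1},1).$$

In these slots, set $F_{i-1}=1$ if $S>0$ when $\xi_i$ is existential, or if $S>1$ when it is universal. Set $F_{i-1}=0$ in all other cases.

If the formula is true, $F_0$ has a single 1, in slot $4^n/2-1$. Otherwise $F_0$ is zero. The computation uses $B=O(|\varphi|+n^2)$ registers and $O(B)$ moves.

*Step 5: reading the answer.* Isolate the first cell of $F_0$ from level 4 to level 5. Move $2\to3$ with $g(5)=1$, $g=0$ elsewhere, and $\theta=1/(2Q)$. Then move $5\to4$, $4\to3$ and $1\to2$ unconditionally.

The output $u_T$ takes only the levels 2 and 3. Let $\chi$ be the measure of its level 3.

- If the formula is false, level 3 occurs only in register cells, so $\chi\le2B\cdot4^n/Q=1/8$.
- If the formula is true, level 3 fills the second half of every slot $\nu\ge4^n/2$, so $\chi\ge1/4$.

Build the bus of Theorem 4, and a copy in which the last load is increased by 1. Let their optimal delays be $D^*$ and $D^{**}$, with exact solutions $X$ and $X'$. For any sizing, the extra load adds $\lambda_k(1+\int_0^1\rho_k)$ to the delay. Hence

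$$\int_0^1\rho_k(X')\ \le\ \frac{D^{**}-D^*}{\lambda_k}-1\ \le\ \int_0^1\rho_k(X).$$

Let $\rho^{(2)}\ne\rho^{(3)}$ be the values of $\rho_k$ at levels 2 and 3. These are constants. By Theorem 4, both integrals are within $\eta\rho_k^{\max}$ of

$$(1-\chi)\rho^{(2)}+\chi\rho^{(3)}.$$

Choose $\eta$ to be a sufficiently small constant. Approximating $D^*$ and $D^{**}$ to within a small constant multiple of $\lambda_k=\varepsilon^{T+1}$ then determines $\chi$ to within less than $1/16$, which decides the formula. The required precision has polynomially many bits. ∎

## 5. CONCLUSIONS

The monotone property of a single wire fails on a straight bus by an exponential margin. Three widths per wire can force exponentially many segments, and with six widths the exact problem is PSPACE-complete. For fixed $K$, however, a number of equal segments that depends only on the desired accuracy suffices for buses with any number of wires. This supports the practice in [1] of fixing the segments in advance.

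The lower bounds are worst-case statements about exact solutions. They use specially chosen width libraries, and weights and loads of exponential range. Theorem 1 shows that the delay gained from very short segments is correspondingly small. We do not know whether the lower bounds persist with equal weights or with two widths per wire, or whether the rate $1/N$ in Theorem 1 is optimal.
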